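# Differentially Private Closeness Testing with Separate Curators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closeness testing asks whether two samples come from the same distribution over $k$ elements. The private tester of Acharya, Sun and Zhang, like its optimal successors, gives both samples to one trusted curator. We determine how far this assumption can be relaxed.

Suppose each sample stays with its own curator, and everything the curators exchange must be $(\varepsilon,\delta)$-differentially private. We find the sample complexity up to constant factors for all $\varepsilon,\delta\le1$, allowing any amount of interaction. It exceeds the one-curator complexity by a factor as large as $\sqrt k$, and it is no longer a function of $\varepsilon+\delta$. For small $\delta$ we also obtain tight bounds for any number of curators, and for curators who publish without coordinating.

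The interactive lower bounds come from a general inequality that replaces the coupling argument used for one curator. It applies whenever the two hypotheses differ only in the correlations between bits held by the two sides.

## 1 Introduction

Given $m$ samples from each of two unknown distributions $p,q$ over $[k]$, a closeness tester decides whether $p=q$ or $d_{TV}(p,q)\ge\alpha$. Without privacy, the sample complexity is $\Theta(k^{2/3}/\alpha^{4/3}+\sqrt k/\alpha^2)$ [CDVV14].

Acharya, Sun and Zhang [ASZ18] studied this problem under differential privacy, together with identity testing, where $q$ is known. They settled identity testing, and closeness testing in the sparse regime. Zhang [Zha21] closed the remaining gap. These results show that privacy adds the same terms to both problems, and that $\varepsilon$ and $\delta$ enter only through their sum.

The rates cannot be improved, but one could hope to achieve them with less trust. The two samples in a closeness test often belong to different institutions, such as two hospitals. Each is trusted with its own records, and neither may see the other's. This difficulty does not arise in identity testing, where a curator holding half of the data can run the test alone. In this paper we determine what it costs in closeness testing.

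### 1.1 Results and Techniques

The $m$ samples from $p$ are divided equally among $r$ curators, and the $m$ samples from $q$ among $r$ others. The main case is $r=1$. Define

$$
\Lambda(\varepsilon)=\frac{k^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt k}{\alpha\varepsilon},
\qquad
\Gamma(\delta)=\frac{k^{2/3}}{\alpha^{4/3}\delta^{1/3}}+\frac{k^{3/5}}{\alpha^{8/5}\delta^{2/5}}+\frac1{\alpha\delta}.
$$

| Setting | Sample complexity, up to constants |
|---|---|
| One curator, $\bar\varepsilon=\varepsilon+\delta$ [ASZ18, Zha21] | $\frac{\sqrt k}{\alpha^2}+\frac{k^{2/3}}{\alpha^{4/3}}+\frac{\sqrt k}{\alpha\sqrt{\bar\varepsilon}}+\frac{k^{1/3}}{\alpha^{4/3}\bar\varepsilon^{2/3}}+\frac1{\alpha\bar\varepsilon}$ |
| Two curators, any interaction [Theorem 2(a)] | $\frac{\sqrt k}{\alpha^2}+\min\{\Lambda(\varepsilon),\Gamma(\delta)\}$ |
| $2r$ curators, any interaction, $\delta\le\varepsilon^2/r$ [Theorem 2(b)] | $r+\frac{\sqrt k}{\alpha^2}+\frac{k^{2/3}r^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt{kr}}{\alpha\varepsilon}$ |
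| $2r$ independent releases, $\delta\le\varepsilon/(k^{1/4}\sqrt r)$ [Theorem 3] | $r+\frac{\sqrt k}{\alpha^2}+\frac{k^{3/4}\sqrt r}{\alpha\varepsilon}$ |

*Table 1: Private closeness testing under different trust assumptions.*

1. **Lower bounds via correlated bits.** The coupling method of [ASZ18] applies to a single curator, so it cannot prove more than the first row of Table 1. Our replacement is Theorem 1. Suppose the two sides hold bits that have correlations $\tau_i$ under one hypothesis and are independent under the other. If flipping an $i$th bit changes the transcript by at most $\kappa_i$ in a suitable divergence, then any successful test has $\sum_i\tau_i^2\kappa_i=\Omega(1)$. We represent hard closeness instances exactly in this form, and so lose no logarithmic factors.

2. **Two curators.** Take $\alpha$ constant and $\delta=0$. One curator needs $\Theta(k^{2/3}+\sqrt{k/\varepsilon}+1/\varepsilon)$ samples, so privacy is free for $\varepsilon\ge k^{-1/3}$. Two curators need $\Theta((k/\varepsilon)^{2/3}+\sqrt k/\varepsilon)$, so every $\varepsilon=o(1)$ has a cost. The ratio reaches $\sqrt k$ when $\varepsilon\le1/k$. One round with shared randomness attains the optimum.

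3. **The roles of $\varepsilon$ and $\delta$.** The equivalence between $(\varepsilon,\delta)$-privacy and $(\varepsilon+\delta,0)$-privacy used in [ASZ18] fails for two curators. For constant $\alpha$, the complexity is $\Theta(k^{3/2})$ under $(1/k,0)$-privacy and $\Theta(k)$ under $(0,1/k)$-privacy.

4. **Many curators.** Dividing each sample among $r$ curators replaces $\varepsilon$ by $\varepsilon/\sqrt r$. At $r=m$, this gives the lower bound $\Omega(k/(\alpha^2\varepsilon^2))$ for fully interactive local privacy.

5. **Independent releases.** If each curator publishes once, without shared randomness, the exponent of $k$ rises from $2/3$ to $3/4$. Publishing noisy histograms is then optimal among all mechanisms.

In the last two rows of Table 1, we do not determine the complexity for larger $\delta$.

### 1.2 Related Work

Private closeness testing with one curator is also studied in [ADR18, Kim26], and the local model in [MKK24, KBY25].

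The closest work on privacy is that of Canonne and Sun [CS24]. They give closeness testers with a separate shuffler for each population. For equal privacy levels, their public-coin and private-coin upper bounds are the last two rows of Table 1 with $r=1$, up to logarithmic factors in $1/\delta$. A curator can simulate a shuffler, so our lower bounds show that these rates are optimal up to those factors for small $\delta$. The expression $\sqrt k/\alpha^2+\Lambda(\varepsilon)$ also appears as an upper bound for pan-private uniformity testing [AJM20]. Our pure-privacy testers follow the plan of these two papers, using the statistic of [DGKPP21] and domain compression [ACHST20]. Our main contributions are the lower bounds and the dependence on $\delta$.

The closest work on two-party testing is that of Andoni, Malkin and Nosatzki [AMN19]. They determine the communication complexity of closeness testing, for constant $\alpha$ and up to polylogarithmic factors, by embedding a Gap-Hamming problem into samples. Our sparse instance has a similar aim. Federated private goodness-of-fit testing, where all servers sample one distribution, is studied in [CCV24]. A private two-server test for cumulative hazards appears in [HY26].

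McGregor et al. [MMPRTV10] proved lower bounds for two-party differential privacy and related it to information cost. Theorem 1 is a coordinate-weighted version of an inequality of Hadar, Liu, Polyanskiy and Shayevitz [HLPS19], which builds on [LCV17]. The first two steps of its proof follow their method. The lower bound in Theorem 3 adapts the argument of Babai and Kimmel [BK97] for simultaneous messages; see [JK09] for an information-theoretic treatment.

All our bounds concern information-theoretic privacy. Under cryptographic assumptions, two curators can emulate one with computational privacy [MPRV09].

### 1.3 Organization of the paper

Section 2 defines the model, and Section 3 develops the lower bound method. Section 4 treats interactive protocols, and Section 5 treats independent releases. The appendices contain the proofs of four lemmas.

## 2 Preliminaries

Throughout, $k\ge2$, $0<\alpha\le1/60$, and $\varepsilon,\delta\in[0,1]$ are not both zero. We set $1/0=\infty$. Logarithms are natural, and $c$, $C$ and all implied constants are absolute. We write $e_x$ for the point mass at $x$ and $d(\cdot,\cdot)$ for Hamming distance. The notation $P\approx_{\varepsilon,\delta}P'$ means that $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for every event $E$.

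**Definition 1.** In a *protocol*, each of $2r$ curators holds $s\ge1$ elements of $[k]$ and has private coins. Public coins are written on a board, and the curators then write messages on it. The board determines who speaks next and when to stop. The final board is the *transcript* $T$. The protocol is *$(\varepsilon,\delta)$-private* if the laws of $T$ on any two inputs that differ in one element satisfy $\approx_{\varepsilon,\delta}$.

Probabilities are over all coins, including the public ones. We take transcripts to be discrete. Grouping the message probabilities by speaker gives the standard factorization

$$
\Pr[T=t\mid x_1,\dots,x_{2r}]=\prod_{j=1}^{2r}f_{j,t}(x_j),\tag{1}
$$

where $x_j$ is the data of curator $j$ and $f_{j,t}\ge0$.

**Closeness testing.** The first $r$ curators receive independent samples from $p$, and the others from $q$. A tester decides from $T$. It must accept with probability at least $0.9$ if $p=q$, and reject with probability at least $0.9$ if $d_{TV}(p,q)\ge\alpha$.

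**Definition 2.** $S_r$ is the least $m=rs$ for which an $(\varepsilon,\delta)$-private tester exists. $S_r^{\rm ind}$ is the same quantity for *independent releases*: there are no public coins, and each curator sends one message that depends only on its own data and coins.

Both quantities are $\Omega(r+\sqrt k/\alpha^2)$, by $s\ge1$ and the non-private bound [CDVV14].

We compare transcripts using the triangular discrimination. For finite nonnegative measures it is

$$
\Delta(P,Q)=\sum_t\frac{(P(t)-Q(t))^2}{P(t)+Q(t)}.
$$

**Lemma 1.** $\Delta$ is jointly convex, $\sqrt\Delta$ is a metric, and $|\Delta(P,Q)-\Delta(P,Q')|\le3\|Q-Q'\|_1$.

*Proof.* The function $(x-y)^2/(x+y)$ is convex, and its partial derivatives lie in $[-3,1]$. It equals $2\int_0^\infty(xe^{-ux}-ye^{-uy})^2du$, so $\sqrt\Delta$ is an $L_2$ distance. ∎

**Lemma 2.**

(a) Let $P\approx_{\varepsilon,\delta}P'$, and let $P''$ be $P'$ clipped pointwise to $[e^{-\varepsilon}P,e^\varepsilon P]$. Then $\|P'-P''\|_1\le2\delta$ and $|P''-P|\le2\varepsilon P$.

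(b) If $P_0\approx_{\varepsilon,\delta}P_1\approx_{\varepsilon,\delta}\dots\approx_{\varepsilon,\delta}P_d$, then $\Delta(P_0,P_d)\le8d^2\varepsilon^2+12d\delta$.

*Proof.* Each of $\sum(P'-e^\varepsilon P)_+$ and $\sum(e^{-\varepsilon}P-P')_+$ is at most $\delta$, and $e^\varepsilon-1\le2\varepsilon$. This proves (a).

Put $\Delta_j=\Delta(P_0,P_j)$. By (a) and Lemma 1, $\Delta_{j+1}\le(\sqrt{\Delta_j}+2\varepsilon)^2+6\delta$. Induction gives $\sqrt{\Delta_j}\le2j\varepsilon+\sqrt{6j\delta}$, which implies (b). ∎

We will use Paninski's family [Pan08]. Let $\ell=\lfloor k/2\rfloor$ and $\gamma=30\alpha\le1/2$. For $z\in\{\pm1\}^\ell$, define the distribution $w^z$ by

$$
w^z_{2i-1}=\frac{1+\gamma z_i}{2\ell},\qquad w^z_{2i}=\frac{1-\gamma z_i}{2\ell},
\qquad\text{so that}\quad d_{TV}(w^z,w^{z'})=\frac{\gamma\, d(z,z')}{\ell}.\tag{2}
$$

Finally, consider two priors on $(p,q)$. Under $P$, always $p=q$. Under $Q$, $d_{TV}(p,q)\ge\alpha$ with probability at least $1/2$. A tester accepts with probability at least $0.9$ under $P$ and at most $0.55$ under $Q$. By Pinsker's inequality, its transcript laws satisfy

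$$
\mathrm{KL}(P_T\|Q_T)\ge0.2.\tag{3}
$$

## 3 Privacy Bounds via Correlated Bits

**Theorem 1.** Let $A,B\in\{\pm1\}^n$. Under $Q$, they are independent and uniform. Under $P$, the pairs $(A_i,B_i)$ are independent, with $P(A_i=a,B_i=b)=(1+\tau_iab)/4$. Let $T$ be generated by a channel $L(t\mid a,b)=f_t(a)g_t(b)$. Suppose that, at every input, flipping only $a_i$ or only $b_i$ changes the law of $T$ by at most $\kappa_i$ in $\Delta$. Then

$$
\mathrm{KL}(P_T\|Q_T)\le\sum_{i=1}^n\tau_i^2\kappa_i.
$$

*Proof.* All mutual informations are taken under $P$.

*Step 1.* The chain rule gives

$$
I(A;B)=\mathrm{KL}(P_{ABT}\|Q_{ABT})=\mathrm{KL}(P_T\|Q_T)+\mathbb E_{P_T}\mathrm{KL}(P_{AB\mid T}\|Q_{AB\mid T}).
$$

Since $L$ factorizes, $Q_{AB\mid T}$ is a product measure. The last term is therefore at least $I(A;B\mid T)$.

*Step 2.* Let $V_i=(A_{<i},B_{>i})$. Applying the chain rule twice and keeping the diagonal terms,

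$$
I(A;B\mid T)=\sum_{i,j}I(A_i;B_j\mid T,A_{<i},B_{>j})\ge\sum_iI(A_i;B_i\mid T,V_i).
$$

Also $I(A;B)=\sum_iI(A_i;B_i\mid V_i)$. Hence

$$
\mathrm{KL}(P_T\|Q_T)\le\sum_i\big[I(A_i;B_i\mid V_i)-I(A_i;B_i\mid T,V_i)\big].\tag{4}
$$

*Step 3.* Fix $i$, condition on $V_i$, and write $a,b,\tau$ for $A_i,B_i,\tau_i$. The variables $A_{>i}$, $B_{<i}$ and $(a,b)$ are now mutually independent. Averaging $L$ over the first two leaves a channel from $(a,b)$ that still factorizes. We can write it as

$$
\omega(t)(1+u_ta)(1+v_tb),\qquad |u_t|,|v_t|\le1,
$$

where $\omega$ is its output law for uniform $(a,b)$. Dropping the subscript $t$, we have

$$
\begin{aligned}
P(a,b,t)&=\tfrac14\omega(1+\tau ab)(1+ua)(1+vb), & P(t)&=\omega(1+\tau uv),\\
P(a,t)&=\tfrac12\omega(1+ua)(1+\tau va), & P(b,t)&=\tfrac12\omega(1+vb)(1+\tau ub).
\end{aligned}
$$

Substituting these into the definition of mutual information,

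$$
I(a;b)-I(a;b\mid T)=\mathbb E\log(1+\tau va)+\mathbb E\log(1+\tau ub)-\mathbb E\log(1+\tau uv).
$$

The last expectation is the KL divergence from $P(t)$ to $\omega$, so it is nonnegative. Summing $P(t)$ over $t$ gives $\tau\sum_t\omega uv=0$. Therefore

$$
\mathbb E\log(1+\tau va)\le\tau\,\mathbb E[va]=\tau\sum_t\omega v(u+\tau v)=\tau^2\sum_t\omega v^2.
$$

Likewise, the second expectation is at most $\tau^2\sum_t\omega u^2$.

The laws $\omega(1+u)$ and $\omega(1-u)$ are mixtures, with the same weights, of outputs of $L$ on inputs that differ only in $a_i$. By convexity,

$$
2\sum_t\omega u^2=\Delta\big(\omega(1+u),\omega(1-u)\big)\le\kappa_i.
$$

The same holds for $v$. Thus the $i$th term of (4) is at most $\tau_i^2\kappa_i$. ∎

To apply the theorem, we turn a protocol into a channel on histograms. Regard the $m$ input positions of one side as slots. Given $x\in\mathbb N^k$, create $x_i$ balls labelled $i$. Give each ball an independent uniform slot and an independent uniform priority in $[0,1]$. Each slot takes the label of its highest-priority ball, or the label $1$ if it is empty.

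Fill the other side independently from $y\in\mathbb N^k$, and run the protocol. Call the resulting channel $K(t\mid x,y)$. By (1), it has the form $f_t(x)g_t(y)$.

Suppose the counts are independent with $X_i\sim\mathrm{Poi}(mw_i)$, and write $|w|=\sum_iw_i$. By Poisson splitting, the slots contain exactly $m$ independent samples from

$$
p[w]=h(|w|)\,w+e^{-|w|}e_1,\qquad h(u)=\frac{1-e^{-u}}u\ge\frac1{1+u}.\tag{5}
$$

**Definition 3.** $K$ is *$(\eta,\theta)$-stable* if inputs at $\ell_1$ distance $d$ give output laws within $d^2\eta^2+d\theta$ in $\Delta$.

**Lemma 3.** For an $(\varepsilon,\delta)$-private protocol, $K$ is $(3\varepsilon,12\delta)$-stable. If $\delta\le\varepsilon^2/r$, it is also $(5\varepsilon/\sqrt r,0)$-stable.

The proof is in Appendix A.

## 4 Closeness Testing with Interaction

**Theorem 2.**

(a) For two curators,
$$
S_1=\Theta\left(\frac{\sqrt k}{\alpha^2}+\min\{\Lambda(\varepsilon),\Gamma(\delta)\}\right).
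$$

(b) For every $r\ge1$ and $\delta\le\varepsilon^2/r$,
$$
S_r=\Theta\left(r+\frac{\sqrt k}{\alpha^2}+\Lambda\Big(\frac{\varepsilon}{\sqrt r}\Big)\right).
$$

It is convenient to invert $\Lambda$ and $\Gamma$. Let

$$
F(m)=\min\Big\{\frac{m^3\alpha^4}{k^2},\frac{m^2\alpha^2}k\Big\},\qquad
G(m)=\min\Big\{\frac{m^3\alpha^4}{k^2},\frac{m^{5/2}\alpha^4}{k^{3/2}},m\alpha\Big\}.
$$

Up to constant factors in $m$, the condition $\varepsilon^2F(m)\ge1$ is equivalent to $m\ge\Lambda(\varepsilon)$, and $\delta G(m)\ge1$ is equivalent to $m\ge\Gamma(\delta)$. The minimum in $F$ switches at $m=k/\alpha^2$. The minimum in $G$ switches at $m=k$ and at $m=k/\alpha^2$.

### 4.1 Interactive Testing – Upper Bounds

Let $n=\lfloor m/2\rfloor$. Let $X,X'$ be the histograms of two disjoint batches of $n$ samples from $p$, and define $Y,Y'$ in the same way for $q$. We allow i.i.d. noise to be added to all $4k$ entries, with variance $\sigma^2\ge0$ and a finite third moment. The statistic of [DGKPP21] is

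$$
Z=\|X-Y\|_1+\|X'-Y'\|_1-\|X-X'\|_1-\|Y-Y'\|_1.
$$

**Lemma 4.** $\mathrm{Var}\,Z\le32n+16k\sigma^2$. If $p=q$, then $\mathbb EZ=0$. If $d_{TV}(p,q)\ge\alpha$, then

$$
\mathbb EZ\ge\mu_0:=\frac{n^2\alpha^2}{k(1+\sigma)+\sqrt{2nk}+2n\alpha}.
$$

The proof is in Appendix B.

> **Algorithm 1: Noisy histograms**
> 1. Each curator computes its contribution, possibly zero, to each of the two histograms of its side.
> 2. It adds independent integer noise $N$ to every entry, with $\Pr[N=j]\propto e^{-\varepsilon|j|/2}$, and publishes the result.
> 3. Sum the contributions, and reject if $Z>\mu_0/2$.

**Lemma 5.** Algorithm 1 is an $(\varepsilon,0)$-private protocol with independent releases. Its error is at most $1/500$ when

$$
m\ge C\left(\frac{\sqrt k}{\alpha^2}+\frac{k^{3/4}\sqrt r}{\alpha\varepsilon}\right).
$$

*Proof.* Changing one sample moves a curator's histograms by at most $2$ in $\ell_1$, which gives privacy.

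Put $\eta=\varepsilon/\sqrt r$. The total noise in an entry has variance $\sigma^2\le8/\eta^2$. By Lemma 4 and Chebyshev's inequality, it suffices that

$$
\min\Big\{\frac{n^2\alpha^2\eta}k,\ \frac{n^{3/2}\alpha^2}{\sqrt k},\ n\alpha\Big\}\ge C\Big(\sqrt n+\frac{\sqrt k}\eta\Big).
$$

This holds when $n$ exceeds a large multiple of each of $\sqrt k/\alpha^2$, $k^{3/4}/(\alpha\eta)$ and $k^{2/3}/(\alpha^{4/3}\eta^{2/3})$. The third quantity is the geometric mean of the first two with weights $1/3$ and $2/3$. ∎

**The bound in terms of $\varepsilon$.** Split $[k]$ into $L\le k$ blocks of size at most $2k/L$. Draw public uniform signs $\zeta_i$, and map symbol $i$ to the pair consisting of its block and $\zeta_i$.

Suppose $d_{TV}(p,q)\ge\alpha$, and let $v=p-q$. The images of $p$ and $q$ have $\ell_1$ distance at least $R=\sum_b|\sum_{i\in b}\zeta_iv_i|$, where $b$ ranges over the blocks. By Cauchy–Schwarz,

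$$
R_0:=\sum_b\|v_b\|_2\ge2\alpha\sqrt{L/(2k)}.
$$

Khintchine's inequality gives $\mathbb ER\ge R_0/\sqrt2$, and Minkowski's gives $\mathbb ER^2\le R_0^2$. By the Paley–Zygmund inequality, with probability at least $1/8$ the images have total variation distance at least $\frac\alpha4\sqrt{L/k}$.

Run Algorithm 1 with this distance on $25$ independent compressions of the same samples, each with privacy $\varepsilon/25$. Reject if any run rejects. The protocol is $(\varepsilon,0)$-private, and its error is at most $25/500+(7/8)^{25}<0.1$ once

$$
m\ge C\left(\frac{k}{\alpha^2\sqrt L}+\frac{\sqrt k\,L^{1/4}}{\alpha\eta}\right),\qquad\eta=\frac\varepsilon{\sqrt r}.
$$

Take $L=\min\{k,\lceil(\eta\sqrt k/\alpha)^{4/3}\rceil\}$, and round $m$ up to a multiple of $r$. This gives $S_r=O(r+\sqrt k/\alpha^2+\Lambda(\varepsilon/\sqrt r))$.

**The bound in terms of $\delta$.** Now let $r=1$, and add no noise.

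> **Algorithm 2: Sampled thresholds**
> 1. Select each cell $(i,t)\in[k]\times[n]$ publicly and independently with probability $\delta/2$.
> 2. For each selected cell, the curators publish the bits $x,x',y,y'$ that indicate whether $X_i,X_i',Y_i,Y_i'$ are at least $t$.
> 3. Put $\xi_{it}=|x-y|+|x'-y'|-|x-x'|-|y-y'|$. Reject if $\hat Z=\frac2\delta\sum_{\text{selected}}\xi_{it}$ exceeds $\mu_0/2$.

Changing one sample affects at most two cells. With probability at least $1-\delta$, neither is selected. The protocol is therefore $(0,\delta)$-private.

The sum of $\xi_{it}$ over all cells is $Z$, so $\mathbb E\hat Z=\mathbb EZ=:\mu$. Let $b=\min\{n,\sqrt{nk}\}$. Both $\mathbb E\|X-X'\|_1$ and $\mathbb E\|Y-Y'\|_1$ are at most $2b$. Since $|\xi_{it}|\le2$,

$$
\mathbb E\sum_{i,t}\xi_{it}^2\le2\,\mathbb E\big(\|X-Y\|_1+\|X'-Y'\|_1+\|X-X'\|_1+\|Y-Y'\|_1\big)\le2\mu+16b.
$$

Hence $\mathrm{Var}\,\hat Z\le32n+(4\mu+32b)/\delta$. Under either hypothesis, Chebyshev's inequality bounds the error by

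$$
C\left(\frac n{\mu_0^2}+\frac1{\delta\min\{\mu_0,\mu_0^2/b\}}\right).
$$

In the ranges $n\le k$, $k\le n\le k/\alpha^2$ and $n\ge k/\alpha^2$, the order of $\mu_0$ is $n^2\alpha^2/k$, $n^{3/2}\alpha^2/\sqrt k$ and $n\alpha$, respectively. In each range, $\min\{\mu_0,\mu_0^2/b\}=\Theta(G(n))$. The second term is thus small when $n\ge C\,\Gamma(\delta)$. The first is small when $n\ge C(\sqrt k/\alpha^2+k^{2/3}/\alpha^{4/3})$, and $k^{2/3}/\alpha^{4/3}\le\Gamma(\delta)$.

Therefore $S_1=O(\sqrt k/\alpha^2+\Gamma(\delta))$. Choosing the better of the two protocols proves the upper bound in (a).

### 4.2 Interactive Testing – Lower Bounds

We choose priors $P$ and $Q$ on pairs of weight vectors $(w,w')$. Given the weights, we draw independent counts $X_i\sim\mathrm{Poi}(mw_i)$ and $Y_i\sim\mathrm{Poi}(mw_i')$ and apply $K$. By (5), this runs the tester on $p[w]$ and $p[w']$.

**Lemma 6.** For every $m$ there are priors $P,Q$ with the following properties.

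- Under $P$, $w=w'$.
- Under $Q$, $d_{TV}(p[w],p[w'])\ge\alpha$ with probability at least $1/2$.
- For every $(\eta,\theta)$-stable channel of the form $f_t(x)g_t(y)$,
$$
\mathrm{KL}(P_T\|Q_T)\le C\big(\eta^2F(m)+\theta G(m)\big).
$$

Appendix C proves the lemma by applying Theorem 1 in three ranges of $m$.

By (3), a tester with an $(\eta,\theta)$-stable channel must have $\eta^2F(m)\ge c$ or $\theta G(m)\ge c$. Thus $m=\Omega(\min\{\Lambda(\eta),\Gamma(\theta)\})$. Substituting the two statements of Lemma 3, and recalling that $S_r=\Omega(r+\sqrt k/\alpha^2)$, completes the proof of Theorem 2. ∎

## 5 Closeness Testing from Independent Releases

**Theorem 3.** If $\delta\le\varepsilon/(k^{1/4}\sqrt r)$, then

$$
S_r^{\rm ind}=\Theta\left(r+\frac{\sqrt k}{\alpha^2}+\frac{k^{3/4}\sqrt r}{\alpha\varepsilon}\right).
$$

The upper bound is Lemma 5. For the lower bound, let $z$ be uniform in $\{\pm1\}^\ell$ and take $p=q=w^z$. Let $M$ and $M'$ be the tuples of messages from the two sides.

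**Lemma 7.** Every tester with independent releases has $\max\{I(z;M),I(z;M')\}\ge c\sqrt k$.

This lemma does not use privacy, and is proved in Appendix D.

*Proof of the lower bound in Theorem 3.* Fix a curator $j$, and let $z,z'$ differ in one coordinate. With $\beta=\gamma/\ell$, we can write $w^z=(1-\beta)w_0+\beta e_x$ and $w^{z'}=(1-\beta)w_0+\beta e_{x'}$ for some distribution $w_0$. Switch the curator's $s$ samples from $w^z$ to $w^{z'}$ one at a time.

Consider one step, with message laws $R$ before and $R'$ after. Fix an event $E$, and let $\rho$ be its least conditional probability over the values of the switched sample. All these conditional probabilities lie in $[\rho,e^\varepsilon\rho+\delta]$, and $R(E)\ge\rho$. Hence

$$
R'(E)-R(E)\le\beta\big((e^\varepsilon-1)\rho+\delta\big)\le2\beta\varepsilon R(E)+\beta\delta.
$$

By symmetry, $R\approx_{2\beta\varepsilon,\beta\delta}R'$. By Lemma 2(b), the laws of the message $M_j$ under $z$ and $z'$ are within $32s^2\beta^2\varepsilon^2+12s\beta\delta$ in $\Delta$.

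If a uniform bit selects between two laws, its mutual information with the output is at most half of their $\Delta$, because $\mathrm{KL}\le\chi^2$. The messages are independent given $z$, and the coordinates of $z$ are independent. Therefore

$$
I(z;M)\le\sum_{j=1}^r\sum_{i=1}^\ell I(z_i;M_j\mid z_{-i})\le\frac{16m^2\gamma^2\varepsilon^2}{r\ell}+6m\gamma\delta.
$$

The same bound holds for $M'$. Lemma 7 now gives

$$
m=\Omega\left(\min\Big\{\frac{k^{3/4}\sqrt r}{\alpha\varepsilon},\frac{\sqrt k}{\alpha\delta}\Big\}\right).
$$

Under the assumption on $\delta$, the first term is the minimum. ∎

## A Proof of Lemma 3

Once the slots and priorities of all balls are fixed, adding a ball changes at most one sample. Histograms at distance $1$ therefore give transcript laws that satisfy $\approx_{\varepsilon,\delta}$. Lemma 2(b) gives the first statement.

For the second statement, we use the fact that the new ball goes to a uniformly random curator on its side. The factorization (1) makes the effects of different curators nearly orthogonal. A related use of (1) in the local model appears in [JMNR19].

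Fix the slots and priorities of the old balls. Also fix the priority of the new ball and its position within a curator's data. Let $P_0$ be the transcript law without the new ball, and $P_j$ the law when it goes to curator $j$. For $j\ne l$, let $P_{jl}$ be the law when both curators receive it.

By (1), adding the ball at $j$ replaces one factor $f_j(t)$ by another, $f_j'(t)$. Let $1+g_j$ be $f_j'/f_j$ clipped to $[e^{-\varepsilon},e^\varepsilon]$, with $0/0=1$. Then $|g_j|\le2\varepsilon\le2$. Applying Lemma 2(a) to the pairs $(P_0,P_j)$ and $(P_l,P_{jl})$,

$$
\|P_j-(1+g_j)P_0\|_1\le2\delta,\qquad\|P_{jl}-(1+g_j)P_l\|_1\le2\delta.
$$

Comparing total masses gives $|\mathbb E_{P_0}g_j|\le2\delta$ and $|\mathbb E_{P_l}g_j|\le2\delta$. Hence, for $j\ne l$,

$$
\mathbb E_{P_0}[g_jg_l]=\sum_tg_j(1+g_l)P_0-\mathbb E_{P_0}g_j\le\mathbb E_{P_l}g_j+4\delta+2\delta\le8\delta.
$$

Let $\bar g$ and $\bar P$ be the averages of $g_j$ and $P_j$ over the $r$ curators. Then $\|\bar P-(1+\bar g)P_0\|_1\le2\delta$, so Lemma 1 gives

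$$
\Delta(P_0,\bar P)\le\mathbb E_{P_0}\bar g^2+6\delta\le\frac{4\varepsilon^2}r+14\delta\le\frac{18\varepsilon^2}r.
$$

By convexity, this bound survives averaging over the variables we fixed. The triangle inequality for $\sqrt\Delta$ extends it to distance $d$. ∎

## B Proof of Lemma 4

Changing one of the $4n$ samples changes $Z$ by at most $4$. Also, $Z$ is $2$-Lipschitz in each of the $4k$ noise variables. The Efron–Stein inequality gives the variance bound. If $p=q$, the four histograms are i.i.d., so $\mathbb EZ=0$.

For the last claim, fix a symbol $i$ with $p_i\neq q_i$, and assume by symmetry that $p_i<q_i$. Let $U,V$ be its noisy counts under $p$ and $q$, with distribution functions $H_U,H_V$. Put $\phi=H_U-H_V$, which is nonnegative by stochastic domination. For independent variables,

$$
\mathbb E|U-V|=\int\big(H_U+H_V-2H_UH_V\big).
$$

Applying this to each of the four terms shows that symbol $i$ contributes $2\int\phi^2$ to $\mathbb EZ$. Symbols with $p_i=q_i$ contribute zero.

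Let $d_i=n(q_i-p_i)$ and $u=\mathbb EU$, and let $m_3$ denote the third central moment. Integration by parts gives $\int\phi=d_i$ and

$$
\int(x-u)^2\phi(x)\,dx=\frac{\mathbb E(V-u)^3-\mathbb E(U-u)^3}3=\frac{m_3(V)-m_3(U)+3d_i\mathrm{Var}\,V+d_i^3}3.
$$

Third central moments add over independent summands. For $\mathrm{Bin}(n,a)$ the moment is $na(1-a)(1-2a)$, which is $n$-Lipschitz in $a$. Thus $m_3(V)-m_3(U)\le d_i$. The probability density $\phi/d_i$ therefore has second moment at most $R_i^2$ about $u$, where

$$
R_i=1+\sigma+\sqrt{n(p_i+q_i)}+d_i.
$$

It gives mass at least $3/4$ to $[u-2R_i,u+2R_i]$. By Cauchy–Schwarz, $2\int\phi^2\ge2(3d_i/4)^2/(4R_i)\ge d_i^2/(4R_i)$.

Let $\alpha'=d_{TV}(p,q)$, so that $\sum_id_i=2n\alpha'$. Using Cauchy–Schwarz again,

$$
\mathbb EZ\ge\frac{(\sum_id_i)^2}{4\sum_iR_i}\ge\frac{n^2\alpha'^2}{k(1+\sigma)+\sqrt{2nk}+2n\alpha'}.
$$

The right side increases with $\alpha'$. ∎

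## C Proof of Lemma 6

We use Theorem 1 conditionally. Suppose $W$ has the same law under $P$ and $Q$. Suppose also that, given $W$, the histograms $X$ and $Y$ are generated separately from bit vectors $A$ and $B$ distributed as in that theorem. Convexity of the KL divergence then gives

$$
\mathrm{KL}(P_T\|Q_T)\le\mathbb E_W\sum_i\tau_i(W)^2\kappa_i(W).\tag{6}
$$

### C.1 The range $m\ge k/\alpha^2$

Take $w=w^z$ and $w'=w^{z'}$, with $z$ uniform. Under $P$, set $z'=z$. Under $Q$, let $z'$ be independent and uniform. Then $d(z,z')\ge\ell/2$ with probability at least $1/2$ under $Q$. On this event, (2) and (5) give

$$
d_{TV}(p[w],p[w'])\ge(1-e^{-1})\gamma/2\ge\alpha.
$$

Apply Theorem 1 with $A=z$, $B=z'$ and $\tau_i=1$, treating the Poisson sampling as part of the channel. Let $\lambda=m/(2\ell)$. Flipping a bit changes two Poisson means by $2\lambda\gamma$ each. The resulting histograms can be coupled so that their $\ell_1$ distance is $\mathrm{Poi}(4\lambda\gamma)$. Stability and convexity give

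$$
\kappa_i\le(16\lambda^2\gamma^2+4\lambda\gamma)\eta^2+4\lambda\gamma\theta.
$$

Since $\lambda\gamma\ge1$, summing over $i$ gives $O(\eta^2m^2\alpha^2/k+\theta m\alpha)$, as required.

### C.2 The range $k/10^4<m<k/\alpha^2$

Keep the priors and $\lambda$ from C.1. Let $W$ list the unordered pairs $\{X_{2i-1},X_{2i}\}$ and $\{Y_{2i-1},Y_{2i}\}$. These pairs are i.i.d. and independent of $(z,z')$.

Let $D_i=|X_{2i-1}-X_{2i}|$, and let $A_i$ be the sign of $X_{2i-1}-X_{2i}$, with ties broken at random. Define $D_i'$ and $B_i$ in the same way from $Y$. Given $W$, the vector $A$ determines $X$, and $B$ determines $Y$.

Given $W$ and $z$, the odds that $A_i=z_i$ are $((1+\gamma)/(1-\gamma))^{D_i}$. Thus

$$
\mathbb E[A_i\mid W,z]=z_i\tanh(D_i\operatorname{artanh}\gamma).
$$

Given $W$, the bits therefore satisfy the assumptions of Theorem 1, with

$$
0\le\tau_i=\tanh(D_i\operatorname{artanh}\gamma)\tanh(D_i'\operatorname{artanh}\gamma)\le4\gamma^2D_iD_i'.
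$$

Flipping $A_i$ moves $X$ by $2D_i$ in $\ell_1$, and similarly for $B_i$. We may take

$$
\kappa_i=4(D_i^2+D_i'^2)\eta^2+2(D_i+D_i')\theta.
$$

Given $z$, the difference $X_{2i-1}-X_{2i}$ has mean $\pm2\lambda\gamma=O(\sqrt\lambda)$ and fourth central moment $2\lambda+12\lambda^2=O(\lambda^2)$. Hence $\mathbb ED_i^j=O(\lambda^{j/2})$ for $j\le4$. Since $D_i$ and $D_i'$ are independent, (6) gives

$$
\mathrm{KL}(P_T\|Q_T)\le C\ell\gamma^4(\lambda^3\eta^2+\lambda^{5/2}\theta)=O\big(\eta^2F(m)+\theta G(m)\big).
$$

### C.3 The range $m\le k/10^4$

As in the non-private lower bounds [CDVV14, DK16], we add heavy symbols common to both distributions. The two histograms are then dependent under both priors. We will choose $W$ to absorb this dependence.

Let $\lambda=m/k$. Independently, each symbol $i$ is *heavy* with probability $\lambda$, in which case $w_i=w_i'=1/m$. Otherwise it is *light*, with

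$$
w_i=\frac{1+\gamma z_i}k,\qquad w_i'=\frac{1+\gamma z_i'}k.
$$

The signs $z_i,z_i'$ are uniform. They are equal under $P$ and independent under $Q$.

**Distance under $Q$.** Let $J_+$ be the set of light symbols $i\ne1$ with $(z_i,z_i')=(1,-1)$, and let $J_-$ be the set of those with $(z_i,z_i')=(-1,1)$. We have $k\ge10^4$. By Chebyshev's inequality, with probability at least $0.9$ there are at most $6m$ heavy symbols and $|J_+|,|J_-|\ge k/6$.

On this event $|w|,|w'|\le8$, so $h(|w|),h(|w'|)\ge1/9$. If $h(|w|)\ge h(|w'|)$, then

$$
p[w](J_+)-p[w'](J_+)\ge\frac k6\cdot\frac19\cdot\frac{2\gamma}k\ge\alpha.
$$

Otherwise the same argument applies to $J_-$, with the two distributions exchanged.

**Representation by bits.** Let $\pi_u$ be the mass function of $\mathrm{Poi}(u)$, and put

$$
\mu=\tfrac12\big(\pi_{\lambda(1+\gamma)}+\pi_{\lambda(1-\gamma)}\big),\qquad
\nu=\tfrac12\big(\pi_{\lambda(1+\gamma)}-\pi_{\lambda(1-\gamma)}\big).
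$$

The pairs $(X_i,Y_i)$ are i.i.d. Their laws under the two priors are

$$
Q_1=\lambda\,\pi_1\otimes\pi_1+(1-\lambda)\,\mu\otimes\mu,\qquad
P_1=Q_1+(1-\lambda)\,\nu\otimes\nu.
$$

For $a\ge1$, let $e_a^\pm=(e_a\pm e_0)/2$. Since $(1-e^{-1})/2\le e^{-1}$, we have $\sum_{a\ge1}\pi_1(a)e_a^+\le\pi_1$ pointwise. There is therefore a nonnegative measure $R$ on $\mathbb N^2$ with

$$
Q_1=R+\sum_{a,b\ge1}\lambda\pi_1(a)\pi_1(b)\,e_a^+\otimes e_b^+.\tag{7}
$$

Since $\nu$ has total mass zero, $\nu=2\sum_{a\ge1}\nu(a)e_a^-$. Hence

$$
P_1=R+\sum_{a,b\ge1}\lambda\pi_1(a)\pi_1(b)\big(e_a^+\otimes e_b^++\tau_{ab}\,e_a^-\otimes e_b^-\big),
\qquad
\tau_{ab}=\frac{4(1-\lambda)\nu(a)\nu(b)}{\lambda\pi_1(a)\pi_1(b)}.\tag{8}
$$

For $a\ge1$ we have $\frac{d}{du}\pi_u(a)=\pi_u(a-1)(1-u/a)$. The mean value theorem gives

$$
|\nu(a)|\le\lambda\gamma\,\frac{(2\lambda)^{a-1}}{(a-1)!}\le e\lambda\gamma\,\pi_1(a),
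$$

where we used $a(2\lambda)^{a-1}\le1$. Thus $|\tau_{ab}|\le30\lambda\gamma^2<1$.

Now generate $W_i$ and the counts, independently for each symbol, as follows.

- With probability $R(x,y)$, $W_i$ fixes the counts at $(x,y)$. The bits $A_i,B_i$ are unused, and $\tau_i=0$.
- With probability $\lambda\pi_1(a)\pi_1(b)$, $W_i$ declares the symbol active with sizes $a,b\ge1$. Then $X_i=a\,\mathbf 1\{A_i=1\}$, $Y_i=b\,\mathbf 1\{B_i=1\}$ and $\tau_i=\tau_{ab}$.

By (7), independent bits give the law $Q_1$. By (8), bits with correlation $\tau_i$ give $P_1$.

For an active symbol we may take $\kappa_i=(a^2+b^2)\eta^2+(a+b)\theta$. The first two moments of $\pi_1$ are $1$ and $2$, so (6) gives

$$
\mathrm{KL}(P_T\|Q_T)\le k\lambda\,(30\lambda\gamma^2)^2(4\eta^2+2\theta)=O\Big(\frac{m^3\alpha^4}{k^2}(\eta^2+\theta)\Big).
$$

In this range $F(m)=G(m)=m^3\alpha^4/k^2$, which completes the proof. ∎

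## D Proof of Lemma 7

Let $I_0=\max\{I(z;M),I(z;M')\}$. First compare the prior $p=q=w^z$ with the prior that uses independent sign vectors on the two sides. The KL divergence between the transcript laws is $I(M;M')\le I_0$. By (2) and (3), $I_0\ge0.2$.

We next show that $O(I_0)$ independent copies of $M'$ determine $z$ approximately. We use twice the standard consequence of data processing that, for any event $E$,

$$
P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2.\tag{9}
$$

Let $R_z,R_z'$ be the laws of $M,M'$ given $z$, and let $\bar R$ be the average of $R_z$. Let $\varphi(a,b)$ be the probability that the tester accepts the messages $a,b$, and put

$$
\Phi(y,z)=\mathbb E_{a\sim R_y,\,b\sim R'_z}\,\varphi(a,b).
$$

Then $\Phi(z,z)\ge0.9$. By (2), $\Phi(y,z)\le0.1$ whenever $d(y,z)\ge\ell/10$.

Call $y$ *good* if $\mathrm{KL}(R_y\|\bar R)\le10I_0$. By Markov's inequality, $z$ is good with probability at least $0.9$.

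Let $n=\lceil5000I_0+700\rceil$. Draw $b_1,\dots,b_n$ independently from $R_z'$, and define

$$
\hat\varphi(a)=\frac1n\sum_{j=1}^n\varphi(a,b_j),\qquad
E=\big\{a:\ |\hat\varphi(a)-\mathbb E_{b\sim R_z'}\varphi(a,b)|>0.1\big\}.
$$

By Hoeffding's inequality, each fixed $a$ lies in $E$ with probability at most $2e^{-n/50}$. So, with probability at least $0.9$,

$$
\bar R(E)\le20e^{-n/50}\le e^{-100I_0-10}.
$$

On this event, (9) gives $R_y(E)\le0.1$ for all good $y$ simultaneously. Hence $|\mathbb E_{R_y}\hat\varphi-\Phi(y,z)|\le0.2$ for all good $y$.

Let $\hat z$ be any good $y$ with $\mathbb E_{R_y}\hat\varphi\ge1/2$, or a fixed vector if there is none. It depends only on $b_1,\dots,b_n$. With probability at least $0.8$, the vector $z$ is good and the event above holds. In that case $z$ itself qualifies, and every qualifying $y$ has $\Phi(y,z)\ge0.3$. Thus $d(\hat z,z)<\ell/10$.

If $z$ were independent of $\hat z$, the event $d(\hat z,z)<\ell/10$ would have probability at most $e^{-0.32\ell}$. Using (9) again, together with the independence of the $b_j$ given $z$,

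$$
0.8\cdot0.32\,\ell-\log2\le I(z;b_1,\dots,b_n)\le nI_0.
$$

Since $I_0\ge0.2$, this gives $\ell\le CI_0^2$. ∎
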